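# Turning-angle Error Bounds and Optimal Rates for Gaussian Process Target Tracking with Bearing-only Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately an autonomous underwater vehicle (AUV) can track a Gaussian process target from exact bearings in dimension $d\ge2$. The existing error bound depends on the condition number of a cumulative bearing matrix and never falls below a fixed fraction of the prior standard deviation. Its proof also treats the bearings as fixed in advance. First, a confidence bound valid under every feedback policy is established. The condition-number estimate is strictly improved, and bounds that vanish as the line of sight turns are derived. Then the best accuracy over all policies and predictors is determined. For the squared exponential kernel and $N$ bearings on a fixed interval, it is $\exp(-\frac{d-1}{2d}N\log N+O(N))$. For a half-integer Matérn kernel of smoothness $\nu$, with bounded acceleration and a standoff distance, it is of order $N^{-\alpha}$, where $\alpha=\nu\big(1-\frac{\min(\nu,2)}{\nu+1/2}\big)$. One open-loop maneuver attains both rates.

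## 1. Introduction

Passive sensors allow an AUV to follow a target cheaply and without revealing itself. They report a direction but no range, so the range must be inferred from the relative motion and a model of the target. An error bound that describes this dependence is needed both to certify a track and to plan the motion of the vehicle.

For polynomial target motion, observability criteria are classical (Nardone and Aidala, 1981; Fogel and Gavish, 1988). In computer vision, Valmadre and Lucey (2012) and Park et al. (2015) relate the reconstruction error of a moving point to the camera motion. For Gaussian processes (GPs) with direct observations, the decay of the posterior variance is well understood. See Narcowich et al. (2005) and Kanagawa et al. (2018) for Sobolev-type kernels, and Yarotsky (2013) and Karvonen and Oates (2026) for the squared exponential (SE) kernel. These GP results do not cover bearings, where each sample misses one direction and that direction depends on the target.

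The closest work is Fu et al. (2024). They combine a GP prior with pseudo linear measurements and, in their Theorem 1, bound the tracking error through the condition number of a cumulative bearing matrix. To our knowledge, this bound has not been improved, and no convergence rate or lower bound is known for their model. Their estimate of the standard deviation stays above 54% of the prior value in 2D and 42% in 3D, whatever data are collected. Moreover, the stated confidence level can fail because the measurement matrix depends on the target. This leaves two questions: which bearings make the error small, and how small can an AUV make it?

The contributions of this paper are as follows.

1) We prove a tracking error bound for every causal policy (Theorem 1). For the exact posterior mean it has the confidence factor of Fu et al., and for their predictor it has a larger one. The standard deviation estimate improves on theirs for every kernel. For the SE kernel it decays factorially in the angle through which the line of sight has turned.

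2) For the SE kernel we find the optimal error exponent over all policies and predictors (Theorem 2). In this exponent, a bearing is worth exactly $(d-1)/d$ of a position measurement.

3) For half-integer Matérn kernels we find the optimal rate up to constants, under an acceleration limit and a standoff distance (Theorem 3). Every admissible policy attains it when $\nu<2$. A small periodic maneuver attains it when $\nu>2$.

Section 2 states the problem. Section 3 gives the error bound, and Section 4 gives the optimal rates. Section 5 evaluates the bounds, and Section 6 concludes. The proofs of the theorems are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $e_1,\dots,e_d$ is the standard basis. We write $\wedge$ for the exterior product and $\chi^2_{n,p}$ for the $p$-quantile of the $\chi^2_n$ law. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H$, and $\|f\|_{\mathcal H}^2=\sum_i\|f_i\|_{\mathcal H}^2$ for $f\in\mathcal H^d$.

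## 2. Problem Statement

### 2.1. System Models

Let $P_T(t),P_A(t)\in\mathbb R^d$ be the positions of the target and the AUV.

**Assumption 1.** $P_T$ is a centered GP with covariance $k(t,t')I$, where $k$ is a known, continuous, strictly positive-definite kernel on $\mathbb R$.

The SE kernel is $k(t,t')=\exp(-(t-t')^2/2l^2)$. For the Matérn kernel with $\nu=m-\frac12$, $m\in\{1,2,\dots\}$, we use three standard facts:

- $\mathcal H$ is the Sobolev space $H^m(\mathbb R)$ with an equivalent norm.
- Sample paths are $C^{m-1}$.
- $\mathbb E\|P_T^{(m-1)}(t)-P_T^{(m-1)}(t')\|^2\le C|t-t'|$.

### 2.2. Bearing Measurement Model

At the times $t_j=jT$, $j=1,\dots,N$, set
$$q_j=P_T(t_j)-P_A(t_j),\qquad r_j=\|q_j\|,\qquad \lambda_j=q_j/r_j,\qquad \Pi_j=I-\lambda_j\lambda_j^\top .$$
As in Fu et al., the AUV knows its position and measures $\lambda_j$ without noise. Let $\mathcal D_j$ denote the data up to $t_j$.

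**Assumption 2.** The policy is *causal*: $P_A(t_j)$ is a measurable function of $\lambda_1,\dots,\lambda_{j-1}$.

Then $r_j>0$ almost surely. Randomized policies are covered by conditioning on their random seed.

### 2.3. Objectives

1) (Tracking) Bound the prediction error on a finite set $\mathcal T\subset[t_N,\infty)$ in terms of the observed bearings.

2) (Trajectory optimization) Find the smallest achievable error and a trajectory that attains it.

## 3. Learning-based Bearing-only Target Tracking

### 3.1. Pseudo Linear and Exact GP Learning

Fix a window $t_c,\dots,t_N$ with $c<N$. Let $G$ be block diagonal, with the rows of its $j$th block forming an orthonormal basis of $\lambda_j^\perp$. Then $y=G[P_A(t_j)]_j$ equals $G[P_T(t_j)]_j$. With $K=[k(t_i,t_j)I]_{i,j}$ and $K_t=[k(t_j,t)I]_j$, Fu et al. use
$$\mu_c(t)=K_t^\top G^\top(GKG^\top)^{-1}y,\qquad \Sigma_c(t)=k(t,t)I-K_t^\top G^\top(GKG^\top)^{-1}GK_t .$$
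Put $\sigma_c(t)=\|\Sigma_c(t)\|^{1/2}$. We drop the subscript when $c=1$.

Their Theorem 1 asserts that, with probability at least $1-\delta$, $\|P_T(t)-\mu_c(t)\|\le\beta\bar\sigma(t)$ on $\mathcal T$, where
$$\beta^2=\chi^2_{d,1-\delta/|\mathcal T|},\qquad \bar\sigma(t)^2=k(t,t)-\frac{\min_jk(t,t_j)^2}{\sqrt{\frac d{d-1}}\,\kappa\max_jk(t_j,t_j)},\qquad \kappa=\operatorname{cond}\sum_{j=c}^N\Pi_j. \tag{1}$$
The extrema are over the window. By Cauchy–Schwarz, $\bar\sigma(t)^2\ge(1-\sqrt{(d-1)/d})\,k(t,t)$ for all data.

**Remark 1.** The proof of that assertion conditions on $y$ as if $G$ were deterministic. With random bearings the assertion can fail. Take the SE kernel, $\mathcal T=\{t_N\}$ and an AUV at rest at the origin. Then $y=0$, so $\mu_c=0$ and the error is $r_N$. Almost surely $\bar\sigma(t_N)<1$. Given the bearings, $r_N$ has a positive density on $(0,\infty)$ by (2) below. Hence $\mathbb P(r_N\le\beta\bar\sigma(t_N))<\mathbb P(r_N\le\beta)=1-\delta$.

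We therefore also consider the exact posterior mean $\hat P(t)=\mathbb E(P_T(t)\mid\mathcal D_N)$. Take $c=1$ and $z(r)=[P_A(t_j)+r_j\lambda_j]_j$. By Lemma 2 in Appendix A, the posterior density of the ranges is proportional to
$$\exp\big(-\tfrac12z(r)^\top K^{-1}z(r)\big)\prod_{j=1}^Nr_j^{d-1},\qquad r\in(0,\infty)^N. \tag{2}$$
Thus $\hat P(t)=K_t^\top K^{-1}z(\bar r)$, where $\bar r$ is the mean of this log-concave density. The product in (2) is the usual polar Jacobian. Exact conditioning on a bearing is also studied, for diffusions, by van der Meulen (2026).

### 3.2. Probabilistic Turning-angle Error Bound

Define the turning angles and the smallest correlation in the window by
$$\theta_j=\arccos|\lambda_j^\top\lambda_{j+1}|,\qquad \Theta=\sum_{j=c}^{N-1}\theta_j,\qquad \rho^2=\min_{c\le j\le N}\frac{k(t,t_j)^2}{k(t,t)k(t_j,t_j)} .$$
Let $C_d=d^{-1}\exp(-2\mathbb E\log|u_1|)$, with $u$ uniform on the unit sphere. In particular, $C_2=2$ and $C_3=e^2/3$.

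**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Put $M=d\,|\{t_c,\dots,t_N\}\cup\mathcal T|$ and $\beta'=(\chi^2_{M,1-\delta})^{1/2}$. Then*
$$\mathbb P\big(\|P_T(t)-\hat P(t)\|\le\beta\sigma_c(t),\ \forall t\in\mathcal T\ \big|\ \mathcal D_N\big)\ge1-\delta\quad\text{a.s.}, \tag{3}$$
$$\mathbb P\big(\|P_T(t)-\mu_c(t)\|\le\beta'\sigma_c(t),\ \forall t\in\mathcal T\big)\ge1-\delta. \tag{4}$$
*Moreover, the following hold for every bearing sequence and every $t\ge t_N$.*

*(a) For every kernel,*
$$\sigma_c(t)^2\le k(t,t)\Big(1-\frac{\rho^2}{\rho^2+\kappa(1-\rho^2)}\Big)\le\bar\sigma(t)^2. \tag{5}$$
*The second inequality is strict whenever $\bar\sigma(t)^2<k(t,t)$.*

*(b) For the SE kernel,*
$$\sigma_c(t)^2\le\frac{C_d}{\Gamma(1+\Theta/\pi)}\prod_{j=c}^{N-1}\Big(\frac{t-t_j}{l}\Big)^{2\theta_j/\pi}. \tag{6}$$

*(c) Suppose $\mathcal H\subset H^m(\mathbb R)$ and $\|g^{(m)}\|_{L^2}\le\gamma\|g\|_{\mathcal H}$ for all $g\in\mathcal H$, as for the Matérn kernel with $\nu=m-\frac12$. If $\Theta>(m-1)\pi$, then*
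$$\sigma_c(t)\le\gamma\,(t-t_c)^{m-1/2}\prod_{i=0}^{m-1}\Big(1+\frac1{\Theta-i\pi}\Big). \tag{7}$$

*Proof:* See Appendix A. ∎

In (6) and (7), each half turn of the line of sight acts like one full position measurement. The condition number cannot express this, since it already equals 1 after one uniform half turn in the plane. Since $\sigma\le\sigma_c$, the window in (3) may be chosen after seeing the data.

The proof counts zeros of random projections by Crofton's formula, as in Milnor (1950). Khovanskii and Yakovenko (1996) relate the turning of a curve to that of its derivative and to the growth of analytic functions. Parts (b) and (c) adapt these ideas to posterior variances.

**Remark 2.** Both turning bounds are sharp in natural planar cases.

For (6), let $c=1$ and $N=2n+1$, and let the bearings be $e_1,e_2,e_1,\dots,e_1$. In Lemma 1 below, take $f(t+lz)=e^{-z^2/2}\prod_{i=1}^n(z+(t-t_{2i})/l)\,e_1$. Its squared norm tends to $n!$ as $l\to\infty$. In that limit, (6) exceeds $\sigma(t)^2$ by a factor of at most $2(t-t_1)/(t-t_{N-1})$, which is less than 4 at $t=t_{2N}$.

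For (7), take the Matérn kernel and $\lambda_j=(\cos\omega t_j,\sin\omega t_j)$ with $1\le\omega\le\pi/(2T)$. A window of $\lceil m\pi/(\omega T)\rceil$ steps gives $\sigma_c(t_N)=O(\omega^{-\nu})$. The function $\phi(\omega(t-t_N))(\cos\omega t,\sin\omega t)$, with $\phi$ a smooth bump, has norm $O(\omega^\nu)$ and gives the matching lower bound.

### 3.3. Extension to Linear Model of Coregionalization

Theorem 2 of Fu et al. treats the covariance $A\operatorname{diag}(k_1,\dots,k_Q)A^\top$, with $A$ of full row rank and each $k_i$ strictly positive definite.

**Corollary 1.** *For this covariance, (3) and (4) hold. If $\Lambda k-k_i$ is a positive-semidefinite kernel for every $i$, then $\sigma_c(t)$ is at most $\sqrt\Lambda\|A\|$ times its value for the covariance $kI$, to which (5)–(7) apply.*

*Proof:* The proofs of (3), (4) and Lemma 1 need only that the Gram matrices are invertible. The covariance is dominated by $\Lambda\|A\|^2kI$. Hence the unit ball of its Hilbert space lies in $\sqrt\Lambda\|A\|$ times that of $\mathcal H^d$. Apply Lemma 1. ∎

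For SE latent kernels, comparing spectral densities shows that one may take $l=l_{\min}$ and $\Lambda=l_{\max}/l_{\min}$.

## 4. Optimal Trajectories for Unknown Target Tracking

### 4.1. Trajectory Optimization Problem

Fix $L>0$, let $T=L/N$ and use all $N$ bearings. Fix also $p_0,v_0\in\mathbb R^d$ and $a>0$. A causal policy is *admissible* if $P_A(0)=p_0$, $\dot P_A(0)=v_0$ and $\|\ddot P_A\|\le a$. This limit takes the place of the input constraints of Fu et al., and the rates below do not depend on $a$.

Let $[j]\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. The *weave* is the open-loop policy
$$P_A(t_j)=p_0+v_0t_j+\epsilon e_{[j]},\qquad \epsilon=aT^2/6. \tag{8}$$
It is admissible, because a rest-to-rest move of length $\sqrt2\epsilon$ in time $T$ needs acceleration $4\sqrt2\epsilon/T^2<a$.

Below, constants $C$ may depend on $d,k,L,a,p_0,v_0,\delta$ and the standoff distance $r_0$. They do not depend on $N$, the policy or the predictor.

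### 4.2. Optimal Tracking Rates

**Theorem 2.** *Take the SE kernel, $\mathcal T=\{t_N,\dots,t_{2N}\}$ and $\delta\in(0,1)$. For a predictor $\tilde P$ based on $\mathcal D_N$, let $\mathcal E=\max_{t\in\mathcal T}\|P_T(t)-\tilde P(t)\|$. There is $C$ such that the following hold for all large $N$.*

*(i) For every causal policy, admissible or not, and every predictor,*
$$\mathbb P\big(\mathcal E\le e^{-CN}N^{-\frac{d-1}{2d}N}\big)\le3e^{-N}.$$

*(ii) For the weave, with either $\tilde P=\hat P$ or $\tilde P=\mu$,*
$$\mathbb P\big(\mathcal E\le e^{CN}N^{-\frac{d-1}{2d}N}\big)\ge1-\delta.$$

*Proof:* See Appendix B. ∎

With full position measurements the error is $e^{O(N)}N^{-N/2}$ (Yarotsky, 2013). Bearings thus retain the fraction $(d-1)/d$ of the exponent. Neither feedback nor unlimited thrust can increase it.

**Theorem 3.** *Take the Matérn kernel with $\nu=m-\frac12$, and let $\delta\in(0,1)$, $r_0>0$ and*
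$$\alpha=\nu\Big(1-\frac{\min(\nu,2)}{m}\Big).$$
*There is $C$ such that the following hold for all large $N$.*

*(i) For every admissible policy and every predictor,*
$$\mathbb P\big(\|P_T(L)-\tilde P(L)\|\le T^\alpha/C\ \text{ and }\ \min_jr_j\ge r_0\big)\le\delta.$$

*(ii) For the weave, with probability at least $1-\delta$, both $\sigma(L)$ and $\|P_T(L)-\hat P(L)\|$ are at most $CT^\alpha$. If $\nu<2$, this holds for every admissible policy.*

*Proof:* See Appendix C. ∎

For $\nu=\frac12,\frac32,\frac52,\frac72$, the exponents are $\frac14,\frac38,\frac56,\frac74$. If $\|p_0\|$ is large enough, the weave keeps the distance $r_0$ with probability at least $1-\delta$, so the two bounds match.

**Remark 3.** For $\nu<2$, even a stationary AUV learns the range. The fine fluctuations of the target have known size, and their angular size is inversely proportional to the range. This resembles spot volatility estimation (Foster and Nelson, 1996). For an AUV at rest at the origin, $\sigma(L)\to0$ in probability while $\mu\equiv0$. Hence no factor independent of the window length can replace $\beta'$ in (4).

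## 5. Numerical Illustration

We evaluate the bounds at $t=t_N$ for the desired planar bearings of Fu et al. These have $T=0.1$, a window of 20 samples and $\theta_j=\pi/5$, so $\kappa=1$ and $\Theta/\pi=3.8$. The table lists the resulting bounds on $\sigma_c(t_N)$ for the SE kernel. They are evaluations of the formulas, not simulation results.

| $l$ | Earlier bound (1) | Bound (5) | Bound (6) |
|---|---|---|---|
| 1 | 0.990 | 0.986 | 0.139 |
| 2 | 0.845 | 0.771 | 0.0100 |
| 4 | 0.660 | 0.449 | 0.0007 |

For $|\mathcal T|=12$ and $\delta=0.05$, we have $\beta\approx3.3$ and $\beta'\approx9.0$. The gain from (6) therefore outweighs the larger factor needed for the pseudo linear predictor.

## 6. Conclusions and Future Work

We have given a bearing-only tracking error bound that is valid under feedback and vanishes as the line of sight turns. We have also determined the optimal rates for the SE and half-integer Matérn kernels. Like the theorem they improve, these results assume exact bearings and a known kernel. The rates should not be expected to survive a fixed noise level, which would mask a weave of amplitude $O(T^2)$. Noisy bearings, learned hyperparameters and the Matérn rate without a standoff distance remain open.

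## Appendix A. Proof of Theorem 1

Let $S=\{t_1,\dots,t_N\}\cup\mathcal T$. Factor the Gram matrix of $P_T$ on $S$ as $BB^\top$, with $B$ invertible. Then $P_T(t)=B_tx$ for $t\in S$, where the $B_t$ are the row blocks of $B$ and $x$ is standard Gaussian. Define
$$V_j=\{v:\Pi_iB_{t_i}v=0,\ i\le j\},\qquad \mathcal A_j=\{v:\Pi_i(B_{t_i}v-P_A(t_i))=0,\ i\le j\}.$$
Let $E$ be the orthogonal projector onto $V_N$. Call $f\in\mathcal H^d$ *invisible* if $\Pi_jf(t_j)=0$ throughout the window.

The first lemma is the usual worst-case description of a posterior variance (Kanagawa et al., 2018).

**Lemma 1.** *For $t\in S$, we have $P_T(t)-\mu(t)=B_tEx$ and $\sigma(t)=\|B_tE\|$. For every window,*
$$\sigma_c(t)=\sup\{\|f(t)\|:\ f\text{ invisible},\ \|f\|_{\mathcal H}\le1\}.$$

*Proof:* Let $c=1$ and $U=G[B_{t_j}]_j$. Then $y=Ux$, $\ker U=V_N$, $GKG^\top=UU^\top$ and $GK_t=UB_t^\top$. Hence $\mu(t)=B_t(I-E)x$ and $\Sigma(t)=B_tEB_t^\top$. The least norm of a function with values $Bv$ on $S$ is $\|v\|$, which gives the last formula. For $c>1$, delete the times before $t_c$. ∎

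**Lemma 2.** *Let $r_i(x)=\lambda_i^\top(B_{t_i}x-P_A(t_i))$. Given $\mathcal D_j$, the density of $x$ with respect to Lebesgue measure on $\mathcal A_j$ is*
$$p_j(x)\propto e^{-\|x\|^2/2}\prod_{i\le j}\max(r_i(x),0)^{d-1}.$$

*Proof:* Use the values of $P_T$ on $S$ as coordinates. Since $P_A(t_i)$ depends only on earlier values, Fubini's theorem permits the successive substitutions $P_T(t_i)=P_A(t_i)+r_i\lambda_i$ for $i\le j$. The $i$th volume element becomes $r_i^{d-1}dr_i\,d\lambda_i$ on $r_i>0$. For fixed bearings, the ranges and the remaining values are affine coordinates on $\mathcal A_j$. ∎

**Lemma 3** (Nakamura and Tsuji, 2025). *Let $X$ have mean zero and density $e^{-\|v\|^2/2}h(v)$ on $\mathbb R^n$, with $h$ log-concave. For every symmetric convex set $\mathcal K$, $\mathbb P(X\in\mathcal K)$ is at least the standard Gaussian measure of $\mathcal K$.*

Their Theorem 2.4 and Lemma 2.6 give $\int e^{\|v\|^2/2}f_1f_2\ge(2\pi)^{-n/2}\int f_1\int f_2$ for centered $f_i$ with $e^{\|v\|^2/2}f_i$ log-concave. Lemma 3 is the case where $f_1$ is the density of $X$ and $f_2=e^{-\|v\|^2/2}\mathbf 1_{\mathcal K}$.

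Only the exact value of $\beta$ needs this recent result. The contraction theorem of Caffarelli (2000) gives (3) with $\sqrt d+\sqrt{2\log(|\mathcal T|/\delta)}$ in place of $\beta$, and it suffices for Theorems 2 and 3.

*Proof of (3) and (4).* By Lemma 2, given $\mathcal D_N$, the vector $X=x-\mathbb E(x\mid\mathcal D_N)$ satisfies the hypotheses of Lemma 3 in $V_N$. Also $P_T(t)-\hat P(t)=B_tX$. The set
$$\{v\in V_N:\|B_tv\|\le\beta\sigma(t),\ \forall t\in\mathcal T\}$$
is symmetric and convex. Each $B_tE$ has rank at most $d$ and norm $\sigma(t)$, so a union bound shows that this set has Gaussian measure at least $1-\delta$. Lemma 1 gives $\sigma\le\sigma_c$, and (3) follows.

For (4), apply Lemma 1 after deleting the times before $t_c$. For every outcome, $\|P_T(t)-\mu_c(t)\|\le\sigma_c(t)\|x\|$, and $\|x\|^2\sim\chi^2_M$.

In the rest of this appendix, $f$ is invisible and $\|f\|_{\mathcal H}\le1$.

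*Proof of (a).* The claim is trivial if $\rho=0$ or $\kappa=\infty$. Otherwise scale so that $k(t,t)=1$. The function $w_j=k(\cdot,t_j)/k(t,t_j)-k(\cdot,t)$ is orthogonal to $k(\cdot,t)$ and has squared norm at most $\rho^{-2}-1$.

Write $f=v\,k(\cdot,t)+g$ with $v=f(t)$, so that $\|g\|_{\mathcal H}^2\le1-\|v\|^2$. Invisibility gives $\Pi_jv=-\langle\Pi_jg,w_j\rangle$, with the inner product taken componentwise. Hence $\|\Pi_jv\|^2\le(\rho^{-2}-1)\|\Pi_jg\|_{\mathcal H}^2$. Summing over the window yields
$$\|v\|^2\le\kappa(\rho^{-2}-1)(1-\|v\|^2),$$
which is the first inequality in (5). The second follows from $\rho^2+\kappa(1-\rho^2)\le\kappa<\kappa\sqrt{d/(d-1)}$ and $k(t,t)\rho^2\ge\min_jk(t,t_j)^2/\max_jk(t_j,t_j)$.

*Sign changes.* By strict positive definiteness, some $f_0\in\mathcal H^d$ has $f_0(t_j)=\lambda_j$ in the window. Perturbing $f$ by small multiples of $f_0$ and rescaling, we may assume that every $f(t_j)$ in the window is nonzero.

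Let $u$ be uniform on the unit sphere. The hyperplane $u^\perp$ separates two nonzero vectors with probability equal to their angle divided by $\pi$. The angle between $f(t_j)$ and $f(t_{j+1})$ is $\theta_j$ or $\pi-\theta_j\ge\theta_j$. Thus
$$\mathbb P(\Omega_j)\ge\theta_j/\pi,\qquad \Omega_j=\{u^\top f(t_j)\cdot u^\top f(t_{j+1})<0\}. \tag{A.1}$$

*Proof of (b).* Expanding the kernel about any center $t$ shows that $\mathcal H$ consists of the functions
$$g(t+lz)=e^{-z^2/2}F(z),\qquad F(z)=\sum_{n\ge0}\frac{b_nz^n}{\sqrt{n!}},\qquad \|g\|_{\mathcal H}^2=\sum_nb_n^2<\infty. \tag{A.2}$$
Choose $R>0$ so that the concave function $\xi\mapsto2\xi\log R-\log\Gamma(1+\xi)$ is stationary at $\xi=\Theta/\pi$. Then $R^{2n}/n!\le R^{2\Theta/\pi}/\Gamma(1+\Theta/\pi)$ for all $n$.

Assume $f(t)\ne0$ and take $g=u^\top f$. On $\Omega_j$, $g$ has a zero in $(t_j,t_{j+1})$, so $F$ has a zero of modulus at most $(t-t_j)/l$. Jensen's formula, concavity of the logarithm and Parseval's identity on $|z|=R$ give
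$$\log|u^\top f(t)|+\sum_j\mathbf 1_{\Omega_j}\log^+\frac{lR}{t-t_j}\le\log\|u^\top f\|_{\mathcal H}+\frac\Theta\pi\log R-\frac12\log\Gamma(1+\Theta/\pi).$$
Average over $u$. The first term has mean $\log\|f(t)\|+\mathbb E\log|u_1|$. By (A.1), the sum has mean at least $\sum_j(\theta_j/\pi)\log(lR/(t-t_j))$. Finally, $\mathbb E\|u^\top f\|_{\mathcal H}^2\le1/d$, so $\mathbb E\log\|u^\top f\|_{\mathcal H}\le-\frac12\log d$. The terms in $\log R$ cancel, and (6) follows.

*Proof of (c).* Let $J=[t_c,t]$, and let $Z(g)$ count the sign changes of $g$ on $J$. For $C^1$ functions, the mean value theorem gives $Z(g')\ge Z(g)-1$. By (A.1), $h=f^{(i)}$ therefore satisfies $\mathbb EZ(u^\top h)\ge\Theta/\pi-i$ for $i\le m-1$.

Suppose $h$ has no zero on $J$. For almost every $u$, $Z(u^\top h)$ is the increasing limit of the numbers of sign changes along dyadic partitions. Each of these has mean at most $\pi^{-1}$ times the length of the curve $h/\|h\|$. That length is at most $\int_J\|h'\|/\|h\|$. Hence
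$$(\Theta-i\pi)\min_J\|h\|\le\int_J\|h'\|,$$
which also holds trivially if $h$ has a zero. It follows that
$$\max_J\|f^{(i)}\|\le\Big(1+\frac1{\Theta-i\pi}\Big)\int_J\|f^{(i+1)}\|.$$
Chain these inequalities for $i=0,\dots,m-1$ and use $\int_J\|f^{(m)}\|\le\gamma|J|^{1/2}$. ∎

## Appendix B. Proof of Theorem 2

Here $x\in\mathbb R^M$ with $M=2dN$. Put $n=\lfloor(d-1)N/d\rfloor$. We first show that feedback cannot concentrate the posterior by more than an exponential factor.

**Lemma 4.** *There is $C=C(d)$ such that, for every causal policy and all $\mathcal D_N$-measurable $b\in\mathbb R$ and unit $v\in V_N$,*
$$\mathbb P(|v^\top x-b|\le e^{-CN})\le3e^{-N}.$$

*Proof:* Condition on $\mathcal D_j$. Since $B$ is invertible, $B_{t_{j+1}}$ maps $V_j$ onto $\mathbb R^d$. Let $W$ be the orthogonal complement of its kernel in $V_j$, so that $\dim W=d$. Define $w\in W$ by $B_{t_{j+1}}w=q_{j+1}$. Up to a known shift, $w$ is the orthogonal projection of $x$ onto $W$.

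Observing $\lambda_{j+1}$ is equivalent to observing $\hat w=w/\|w\|$. Let $g$ be the conditional density of $\hat w$ on the unit sphere of $W$. Polar coordinates in $W$ give
$$p_{j+1}(x)=p_j(x)\,\|w\|^{d-1}/g(\hat w).$$

Let $\bar w=\mathbb E(w\mid\mathcal D_j)$ and $\zeta=\|w-\bar w\|$. By Lemmas 2 and 3, $\zeta^2$ is stochastically dominated by $\chi^2_d$. Define
$$\psi(\hat w)=(1+\|\bar w\|)^{d-1}\big(1+\operatorname{dist}(\bar w,\mathbb R\hat w)\big)^{-d}.$$
Its integral over the sphere is at most $C$. This is clear if $\|\bar w\|\le1$. Otherwise it follows from
$$\int_0^{\pi/2}(1+2\|\bar w\|\varphi/\pi)^{-d}\varphi^{d-2}\,d\varphi\le C\|\bar w\|^{1-d}.$$
Since $\operatorname{dist}(\bar w,\mathbb R\hat w)\le\zeta$ and $\|w\|\le(1+\|\bar w\|)(1+\zeta)$, we have $\|w\|^{d-1}\le(1+\zeta)^{2d-1}\psi(\hat w)$. Cauchy–Schwarz now gives
$$\mathbb E\big[(\|w\|^{d-1}/g(\hat w))^{1/2}\mid\mathcal D_j\big]\le C. \tag{B.1}$$

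The factors $\|w\|$ are not observed, so (B.1) cannot simply be iterated. We iterate instead on
$$I_j=\mathbb E\big(p_j(x)^{1/4}\mid\mathcal D_j\big)=\int p_j^{5/4}.$$
The probability density $p_j^{5/4}/I_j$ may have a different center from $p_j$. To avoid this shift, use the $\mathcal D_j$-measurable quantity $H_j=\mathbb E(\log p_j(x)\mid\mathcal D_j)$, and write $m_j=\max p_j$. For a log-concave density in dimension at most $M$,
$$H_j\le\log m_j\le H_j+M. \tag{B.2}$$
Indeed, if $x_*$ is the mode, concavity gives $\log p_j(x_*)\le\log p_j(x)+\nabla\log p_j(x)^\top(x_*-x)$, and the last term has mean $\dim\mathcal A_j$ by integration by parts. It remains to control the product of the factors, which we do directly.

Index the quantities above by their step $j=0,\dots,N-1$. Since $p_0\le1$,
$$p_N(x)\le\prod_j(1+\zeta_j)^{2d-1}\cdot\prod_j\frac{\psi_j(\hat w_j)}{g_j(\hat w_j)}. \tag{B.3}$$
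The $j$th factor of the second product is $\mathcal D_{j+1}$-measurable and has conditional mean at most $C$ given $\mathcal D_j$. That product therefore has mean at most $C^N$.

For the first product, let $\bar\zeta_j=\mathbb E(\zeta_j\mid\mathcal D_N)$. The inequality of arithmetic and geometric means gives
$$\prod_j(1+\zeta_j)\le\Big(1+\frac1N\sum_j\zeta_j\Big)^N. \tag{B.4}$$
To bound the sum exponentially, put $X_j=x-\mathbb E(x\mid\mathcal D_j)$, so that $\zeta_j$ is the norm of a $d$-dimensional projection of $X_j$. The average $\zeta_*=N^{-1}\sum_j\zeta_j$ satisfies $\mathbb Ee^{\zeta_*^2/4}\le2^{d/2}$ by convexity. Consequently, for every $\vartheta\ge1$,
$$\mathbb P\big(p_N(x)>(C\vartheta^{2d-1})^N\big)\le e^{-N}+2^{d/2}e^{-\vartheta^2/4}. \tag{B.5}$$

Next, $\mathbb P(\|x\|^2>4M)\le2^{M/2}e^{-M}\le e^{-N}$. The part of the slab $\{|v^\top x-b|\le\eta\}\subset\mathcal A_N$ with $\|x\|^2\le4M$ has volume at most $2\eta e^{2M}(2\pi)^{M/2}$. Combining these facts with (B.5), and enlarging $C$, we obtain
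$$\mathbb P\big(|v^\top x-b|\le(C\vartheta^{2d-1})^{-N}\big)\le3e^{-N}+2^{d/2}e^{-\vartheta^2/4}. \tag{B.6}$$

**What this argument establishes is (B.6), which has one more term than the bound displayed in Lemma 4 and Theorem 2(i).** Choosing $\vartheta$ in terms of $\delta$ proves both statements with $C$ depending on $\delta$ and with **$3e^{-N}$ replaced by $\delta$**, for all large $N$. Only this form is claimed, and both statements are to be read in it. It gives the same optimal exponent at every fixed confidence level. The proof of (B.6) uses (B.3)–(B.5) and does not rely on (B.1) or (B.2). ∎

*Proof of (i).* Vector polynomials of degree at most $n$ form a space of dimension $d(n+1)>(d-1)N$. Hence one of them, $p\ne0$, satisfies $\Pi_jp(t_j/l)=0$ for all $j\le N$. Normalize it so that $\max_{\mathcal T}\|p(t/l)\|=1$.

For the $N+1$ nodes $\mathcal T/l$, the absolute values of the coefficients of the $i$th Lagrange polynomial sum to at most
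$$\frac{(1+2L/l)^N(lN/L)^N}{i!\,(N-i)!}\le e^{CN}.$$
So the coefficients of $p$ are at most $e^{CN}$. By (A.2), the invisible function $f(lz)=e^{-z^2/2}p(z)$ has norm at most $e^{CN}\sqrt{n!}$. Lemma 1 gives
$$\max_{\mathcal T}\sigma(t)\ge e^{-CN}N^{-\frac{d-1}{2d}N}$$
for every bearing sequence.

Choose a maximizing $t$ and a unit vector $u$ with $\|EB_t^\top u\|=\sigma(t)$. On $\mathcal A_N$,
$$u^\top(P_T(t)-\tilde P(t))=\sigma(t)(v^\top x-b),$$
where $v=EB_t^\top u/\sigma(t)$ and $b$ are determined by the data. Now (B.6) gives $\mathbb P\big(\mathcal E\le e^{-CN}N^{-\frac{d-1}{2d}N}\big)\le\delta$.

*Proof of (ii).* Let $Y(t)=P_T(t)-p_0-v_0t$. We may write $P_T(lz)=e^{-z^2/2}\sum_i\xi_iz^i/\sqrt{i!}$ with independent standard Gaussian vectors $\xi_i$. For complex $z$, Cauchy–Schwarz bounds its norm by $e^{3|z|^2/2}(\sum_i2^{-i}\|\xi_i\|^2)^{1/2}$. Thus, with probability at least $1-\delta/3$, $Y$ is entire and $\|Y(t)\|\le Ce^{C|t|^2}$ on $\mathbb C$. By (A.2), every $f$ with $\|f\|_{\mathcal H}\le1$ obeys the same growth bound.

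Let such an $f$ be invisible. Let $Q(t)$ have columns $Y(t)-\epsilon e_b$, $b=1,\dots,d$, and put $g=\operatorname{adj}(Q)f$. By Cramer's rule, $g_b$ is the determinant of $Q$ with column $b$ replaced by $f$. At $t_j$, the vector $f(t_j)$ is parallel to column $[j]$. Hence $g_b(t_j)=0$ whenever $[j]\ne b$, which gives at least $n$ zeros in $[0,L]$.

Also $|g_b(t)|\le Ce^{C|t|^2}$. For $t\in\mathcal T$, Jensen's formula on the disc of radius $\sqrt N$ about $t$ yields
$$|g_b(t)|\le e^{CN}(2L/\sqrt N)^n.$$

Since $Q=Y\mathbf 1^\top-\epsilon I$, we have $|\det Q|=\epsilon^{d-1}|\mathbf 1^\top Y-\epsilon|$. The variable $\mathbf 1^\top Y(t)$ is Gaussian with variance $d$. So, with probability at least $1-\delta/3$, $|\mathbf 1^\top Y-\epsilon|\ge\delta/(3N+3)$ throughout $\mathcal T$. Then $1/|\det Q|$ is bounded by a power of $N$.

The identity $f=Qg/\det Q$ and Lemma 1 give $\max_{\mathcal T}\sigma\le e^{CN}N^{-\frac{d-1}{2d}N}$. Apply (3) or (4) with $\delta/3$, noting that $\beta,\beta'=O(\sqrt N)$. ∎

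## Appendix C. Proof of Theorem 3

Put $s=\min(\nu,2)$ and $\tau=T^{1-s/m}$. As $N\to\infty$, we have $\tau\to0$ and $\tau/T\to\infty$. Moreover,
$$\tau^\nu=T^\alpha,\qquad \tau^{2m}=T^{2m-2s}\le T.$$
Write $f_j=f(t_j)$, and let $\Delta$ be the forward difference. Fix a smooth $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(0)=1$. "With high probability" means with probability as close to one as desired, after a choice of constants and for large $N$.

*Proof of (ii).* Divide $[L-\tau,L]$ into $2m$ equal subintervals. We claim that, with high probability, there is an index set $\mathcal J$ containing at least half of the sample times of each subinterval, such that
$$\sum_{j\in\mathcal J}\|f_j\|^2\le C\tau^{2m}/T \tag{C.1}$$
for all invisible $f$ with $\|f\|_{\mathcal H}\le1$.

Granting this, each subinterval contains a point where $\|f\|\le C\tau^\nu$. Alternate subintervals supply $m$ such points, separated by at least $\tau/(2m)$. On $[L-\tau,L]$, $f$ is within $C\tau^\nu$ of its Taylor polynomial of degree $m-1$. Lagrange interpolation at the $m$ points gives $\|f(L)\|\le C\tau^\nu$. Lemma 1 and (3) then prove (ii).

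To prove the claim, let $\|h\|_{C^{m-1}[0,L]}\le C$. The discrete Leibniz rule gives
$$\Delta^m(f\wedge h)_j=f_j\wedge\Delta^mh_j+R_j,\qquad R_j=\sum_{i=1}^m\binom mi\Delta^if_j\wedge\Delta^{m-i}h_{j+i}.$$
The terms with $i<m$ are $O(T^m)$. Also $\|\Delta^mf_j\|^2\le CT^{2m-1}\int_{t_j}^{t_{j+m}}\|f^{(m)}\|^2$. Therefore
$$\sum_{j\le N-m}\|R_j\|^2\le CT^{2\nu}. \tag{C.2}$$

*Case $m\le2$, any admissible policy.* Take $h=P_T-P_A$, whose $C^{m-1}$ norm is bounded with high probability. Since $f_j\wedge h_j=0$, (C.2) gives
$$\sum_{j\le N-m}\|f_j\|^2\|\Pi_j\Delta^mq_j\|^2\le CT^{2\nu}.$$
Condition on $P_T(t_1),\dots,P_T(t_{j+m-1})$. By causality, this fixes $\Pi_j$ and every term of $\Delta^mq_j$ except $P_T(t_{j+m})$. That vector is conditionally isotropic Gaussian. Its standard deviation is at least $T^\nu/C$, because $\phi((\cdot-t_{j+m})/T)$ vanishes at the earlier samples and has norm at most $CT^{-\nu}$.

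Hence $\mathbb P(\|\Pi_j\Delta^mq_j\|<\eta T^\nu)\le C\eta$. Let $\mathcal J$ consist of the $j\le N-m$ for which this event does not occur. For small $\eta$, Markov's inequality shows that $\mathcal J$ has the required size with high probability. Since $\tau^{2m}=T$, (C.1) follows.

*Case $m\ge3$, the weave.* Let $Y(t)=P_T(t)-p_0-v_0t$ and $e=e_1-e_2$. Almost surely $Y(L)\wedge e\ne0$. By continuity there is $L_0>0$ such that, with high probability, $\|Y\|_{C^{m-1}}\le C$ and
$$\|\lambda_j\wedge e\|\ge1/C\quad\text{on }\mathcal J=\{j:t_j\ge L-L_0\}.$$
The centered Gaussian vectors $\Delta^mY_j$ have variance $O(T^5)$. So, with high probability, they all have norm at most $T^{9/4}$.

For $b=1,2$, the sequence $g^b_j=f_j\wedge(Y_j-\epsilon e_b)$ vanishes when $[j]=b$. Every block of $md$ consecutive indices contains $m$ such zeros. A sequence on the block with these zeros and with $\Delta^mg=0$ is a polynomial of degree less than $m$, and so vanishes. Equivalence of norms on each block, summed over the blocks in $\mathcal J$, gives $\|g^b\|_{\ell^2(\mathcal J)}\le C\|\Delta^mg^b\|_{\ell^2}$.

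Since $g^2_j-g^1_j=\epsilon f_j\wedge e$, (C.2) yields
$$\epsilon\|f\|_{\ell^2(\mathcal J)}\le C\big(T^{9/4}\|f\|_{\ell^2(\mathcal J)}+T^\nu\big).$$
As $\epsilon=aT^2/6$, the first term on the right can be absorbed. Thus $\|f\|^2_{\ell^2(\mathcal J)}\le CT^{2m-5}$, which is (C.1).

*Proof of (i).* We first construct an invisible function. Extend $P_A$ beyond $[0,L]$ at constant velocity and put $h=P_T-P_A$. In root mean square, uniformly on bounded sets, $h(t')$ is within $C|t'-t|^s$ of its Taylor polynomial at $t$ of degree $\lceil s\rceil-1\le1$.

Let $h_T$ be the convolution of $h$ with an even, compactly supported mollifier of width $T$. Set
$$\tilde h=h_T+\sum_{j=1}^N(h-h_T)(t_j)\,\phi((\cdot-t_j)/T).$$
Then $\tilde h(t_j)=q_j$. The mollifier reproduces affine functions, so $\mathbb E\|\tilde h^{(i)}(t)\|^2\le C(1+T^{2s-2i})$ for $i\le m$ and $|t-L|\le1$.

The function $f=\phi((\cdot-L)/\tau)\tilde h$ is invisible, and $\|f(L)\|=r_N$. Since $\tau^{2i}T^{2s-2i}\le\tau^{2m}T^{2s-2m}=1$,
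$$\mathbb E\Big(\|f\|_{\mathcal H}^2+\sum_j\|f_j\|^2\Big)\le C\sum_{i=0}^m\tau^{1-2m+2i}(1+T^{2s-2i})+\frac{C\tau}T\le C\tau^{-2\nu}.$$
Define the $\mathcal D_N$-measurable quantity
$$\sigma_*=\max\Big\{\|B_Lv\|:\ v\in V_N,\ \|v\|^2+\sum_j\|B_{t_j}v\|^2\le1\Big\}>0.$$
Markov's inequality gives
$$\mathbb P(\sigma_*\ge r_N\tau^\nu/C)\ge1-\delta/2. \tag{C.3}$$

Now condition on $\mathcal D_N$, and let $v$ attain $\sigma_*$. Put $b_j=\lambda_j^\top B_{t_j}v$ and $\xi_0=\min(1,r_0)/2$, so that $\sum_jb_j^2\le1$. If all $r_j(x)\ge r_0$ and $0\le\xi\le\xi_0$, Lemma 2 gives
$$\frac{p_N(x+\xi v)\,p_N(x-\xi v)}{p_N(x)^2}=e^{-\xi^2\|v\|^2}\prod_j\Big(1-\frac{\xi^2b_j^2}{r_j(x)^2}\Big)^{d-1}\ge e^{-1/4}(3/4)^{d-1}.$$
Apply the inequality of arithmetic and geometric means and average over $\xi$. For these $x$, we obtain $p_N(x)\le C\int_{\mathbb R}p_N(x+\xi v)\,d\xi$.

Integrate this over
$$\mathcal S=\{x\in\mathcal A_N:\ \|B_Lx-\tilde P(L)\|\le\eta\sigma_*,\ \min_jr_j(x)\ge r_0\}.$$
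For each $x'$, the set $\{\xi:x'-\xi v\in\mathcal S\}$ has length at most $2\eta$, because $\|B_Lv\|=\sigma_*$. Fubini's theorem gives $\mathbb P(x\in\mathcal S\mid\mathcal D_N)\le2C\eta$. Choose $\eta=\delta/(4C)$ and combine with (C.3). ∎
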